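# A Short Proof That the Local Minima of Sparse Bayesian Learning Are Sparse

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Rao showed that, with or without noise, each local minimum of the sparse Bayesian learning (SBL) cost function is achieved with no more nonzero hyperparameters than there are measurements. Their argument passes through concave minimization on a polytope and the theory of basic feasible solutions. We give a proof that simply evaluates the cost at two nearby points and adds the results. It uses elementary linear algebra and no theorem from optimization. It also gives a stronger conclusion: apart from two unavoidable degeneracies, the basis vectors retained at a local minimum are linearly independent. The other three theorems of Wipf and Rao are recovered in a few lines each.**

***Index Terms*—Basis selection, evidence maximization, local minima, sparse Bayesian learning.**

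## I. Introduction

Many estimation problems call for a description of a signal by a few elements of a redundant dictionary. The usual model is

$$\boldsymbol t=\Phi\boldsymbol w+\boldsymbol\epsilon \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has rank $N$, $\boldsymbol w$ is unknown, and $\boldsymbol\epsilon$ is noise. Sparse Bayesian learning (SBL) [2] gives each weight a Gaussian prior and fits the $M$ prior variances to the data. Nothing in this procedure explicitly asks for zeros. The explanation for them is due to Wipf and Rao [1, Th. 2]: at any noise level, each local minimum of the SBL cost is achieved with at most $N$ nonzero variances. We regard this as the main theorem of [1], and our purpose is to prove it more simply.

### A. Current Proofs

The proof in [1] has four ingredients:

1. The log-determinant term of the cost is concave.
2. The data term is constant on a certain polytope.
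3. Concave functions on polytopes are minimized at extreme points.
4. Extreme points are basic feasible solutions.

The last two are quoted from [10]. Zhang and Rao [3, Th. 2] use the same scheme for correlated sources, as do Yang, Xie, and Zhang [4, Th. 2] for a family of hyperpriors. It is the simplest earlier proof that we know.

A second approach [5], [6] first rewrites SBL as a penalized regression and then establishes that the implicitly defined penalty is concave in the weight magnitudes. Derivative-based analyses of the cost appear in [7]–[9].

We keep one idea from [1, Lemma 2], which is to vary the covariance while its inverse applied to $\boldsymbol t$ stays fixed. We show that one such variation and its negative are enough.

### B. Minima versus Minimizers

The words "is achieved" need some care. Take $N=2$, $\Phi=[\boldsymbol e_1,\boldsymbol e_1,\boldsymbol e_1,\boldsymbol e_2]$, $\boldsymbol t=2\boldsymbol e_1$, and unit noise variance. With $g=\gamma_1+\gamma_2+\gamma_3$, the cost (2) below equals

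$$\log(1+g)+\frac{4}{1+g}+\log(1+\gamma_4).$$

The point $(1,1,1,0)$ is a global minimizer with $3>N$ nonzero entries, although $(3,0,0,0)$ achieves the same minimum. For arbitrary dictionaries, the theorem must therefore be read as asserting that an equally good sparse minimizer exists.

We prove this for every $\Phi$. We also prove that the given minimizer is itself sparse under mild conditions. These include the case where $N\ge2$ and $\Phi$ has the unique representation property (URP), meaning that every $N$ of its columns are independent.

### C. Organization of Paper

Section II fixes notation, and Section III treats global minima. The main proof is in Section IV-A. The rest of Section IV counts local minima and compares the proofs. Theorems are numbered as in [1], and none of the proofs relies on a cited result.

## II. Sparse Bayesian Learning

Let $\boldsymbol\phi_i$ be the columns of $\Phi$. Given a noise variance $\sigma^2\ge0$ and hyperparameters $\boldsymbol\gamma\ge0$, put $\Gamma=\operatorname{diag}(\boldsymbol\gamma)$. The SBL cost is

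$$L(\boldsymbol\gamma)=\log|\Sigma_t|+\boldsymbol t^T\Sigma_t^{-1}\boldsymbol t,\qquad \Sigma_t=\sigma^2I+\sum_{i=1}^M\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^T. \tag{2}$$

Column $i$ is *active* if $\gamma_i>0$. We write $d(\cdot)$ for the number of nonzero entries of a vector, and we call the vector *sparse* if this number is at most $N$. The weight estimate is the posterior mean $\boldsymbol\mu=\Gamma\Phi^T\Sigma_t^{\dagger}\boldsymbol t$, where $\dagger$ denotes the pseudoinverse. Thus $d(\boldsymbol\mu)\le d(\boldsymbol\gamma)$.

Local minima are taken over $\boldsymbol\gamma\ge0$ with $\sigma^2$ fixed, and they need not be strict. If $\sigma^2$ is estimated too, a joint local minimum is in particular a local minimum in this sense.

The matrix $\Sigma_t$ is singular exactly when $\sigma^2=0$ and the active columns do not span $\mathbb R^N$. As in [1], the cost is then defined by letting $\sigma^2\downarrow0$. Let $a_j$ be the eigenvalues of $\Phi\Gamma\Phi^T$, and let $\tau_j$ be the coordinates of $\boldsymbol t$ in a corresponding orthonormal eigenbasis. Then

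$$L=\sum_{j=1}^N\left[\log(\sigma^2+a_j)+\frac{\tau_j^2}{\sigma^2+a_j}\right].$$

Since $1/\sigma^2$ dominates $|\log\sigma^2|$, the value at a singular point is

$$L=\begin{cases}-\infty,&\text{if }\boldsymbol t\text{ is in the span of the active columns},\\ +\infty,&\text{otherwise}.\end{cases} \tag{3}$$

The second case is never a local minimum, because every strictly positive $\boldsymbol\gamma$ has finite cost. It follows that $\Phi\boldsymbol\mu=\boldsymbol t$ at every local minimum with $\sigma^2=0$.

## III. Analysis of Global Minima

The first theorem of [1] can be read off from (3).

*Theorem 1:* Let $\boldsymbol w_0$ be a maximally sparse solution of $\boldsymbol t=\Phi\boldsymbol w$, with $d(\boldsymbol w_0)<N$. Let $\boldsymbol\gamma_0\ge0$ have the same support as $\boldsymbol w_0$. Then $(\boldsymbol\gamma,\sigma^2)=(\boldsymbol\gamma_0,0)$ minimizes $L$ globally, and its posterior mean is $\boldsymbol w_0$.

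*Proof:* Fewer than $N$ columns are active and their span contains $\boldsymbol t$, so $L=-\infty$. These columns are independent, since otherwise a null vector could be used to cancel an entry of $\boldsymbol w_0$. Hence $\Phi\boldsymbol\mu=\boldsymbol t$ forces $\boldsymbol\mu=\boldsymbol w_0$. ∎

## IV. Analysis of Local Minima

### A. Local Minima and Sparsity

At a point $\boldsymbol\gamma$ where $\Sigma_t$ is invertible, and for a direction $\boldsymbol h\in\mathbb R^M$, define

$$\boldsymbol u=\Sigma_t^{-1}\boldsymbol t,\qquad \Delta=\sum_i h_i\boldsymbol\phi_i\boldsymbol\phi_i^T.$$

Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of the symmetric matrix $\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}$. They are real, and they all vanish only if $\Delta=0$.

*Lemma 1:* If $\Delta\boldsymbol u=0$, then

$$L(\boldsymbol\gamma+s\boldsymbol h)=L(\boldsymbol\gamma)+\sum_{j=1}^N\log(1+s\lambda_j) \tag{4}$$

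whenever $\boldsymbol\gamma+s\boldsymbol h\ge0$ and every $1+s\lambda_j$ is positive.

*Proof:* The new covariance $\Sigma_t+s\Delta$ has determinant $|\Sigma_t|\prod_j(1+s\lambda_j)$. It still maps $\boldsymbol u$ to $\boldsymbol t$, so the second term of (2) is still $\boldsymbol t^T\boldsymbol u$. ∎

*Theorem 2:* Let $\sigma^2\ge0$ and $\boldsymbol t$ be arbitrary, and let $\boldsymbol\gamma$ be a local minimum of $L$.

a) If $\Sigma_t$ is invertible and the active columns are nonzero and pairwise nonparallel, then they are linearly independent. In particular, $d(\boldsymbol\gamma)\le N$.

b) In all cases, there is a local minimum $\boldsymbol\gamma'$ with $L(\boldsymbol\gamma')=L(\boldsymbol\gamma)$ whose active columns are a linearly independent subset of those of $\boldsymbol\gamma$. In particular, $d(\boldsymbol\gamma')\le N$.

*Proof:* a) Suppose not, and let $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_k$ be a minimal dependent set of active columns. For $\boldsymbol h$ supported on this set and any $\boldsymbol x\in\mathbb R^N$,

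$$\Delta\boldsymbol x=\sum_{i=1}^k h_i(\boldsymbol\phi_i^T\boldsymbol x)\boldsymbol\phi_i. \tag{5}$$

The $k$ vectors $(\boldsymbol\phi_i^T\boldsymbol u)\boldsymbol\phi_i$ lie in a space of dimension $k-1$, so some $\boldsymbol h\ne0$ gives $\Delta\boldsymbol u=0$. Say $h_1\ne0$, and take $\boldsymbol x$ orthogonal to $\boldsymbol\phi_2$ but not to $\boldsymbol\phi_1$. Then (5) is a nontrivial combination that omits $\boldsymbol\phi_2$, so it is nonzero by minimality. Thus $\Delta\ne0$.

For all small $s>0$, both points $\boldsymbol\gamma\pm s\boldsymbol h$ are nonnegative, and (4) gives

$$L(\boldsymbol\gamma+s\boldsymbol h)+L(\boldsymbol\gamma-s\boldsymbol h)-2L(\boldsymbol\gamma)=\sum_{j=1}^N\log(1-s^2\lambda_j^2)<0. \tag{6}$$

One of the two points therefore has lower cost than $\boldsymbol\gamma$, a contradiction.

b) If $\Sigma_t$ is singular, keep a basis of the active columns and deactivate the rest. By (3), the cost remains $-\infty$.

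If $\Sigma_t$ is invertible, deactivate any zero columns. While two active columns satisfy $\boldsymbol\phi_j=c\boldsymbol\phi_i$, replace $(\gamma_i,\gamma_j)$ by $(\gamma_i+c^2\gamma_j,0)$. The resulting $\boldsymbol\gamma'$ has the same covariance as $\boldsymbol\gamma$. It is again a local minimum: if $\boldsymbol v$ is small and $\boldsymbol\gamma'+\boldsymbol v\ge0$, then also $\boldsymbol\gamma+\boldsymbol v\ge0$, and these two points have the same covariance. Now apply a) to $\boldsymbol\gamma'$. ∎

Part b) is the theorem of Wipf and Rao. If $N\ge2$ and $\Phi$ has the URP, then every local minimizer is itself sparse, since either a) applies or fewer than $N$ columns are active.

### B. Local Minima Bound

In this subsection, $\sigma^2=0$, $N\ge2$, and $\Phi$ has the URP. As in [1], minima of value $-\infty$ that yield the same weight vector are counted once. Let $\mathcal N_{\mathrm{SBL}}$ be the resulting number of local minima.

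*Theorem 3:* Suppose $\boldsymbol t=\Phi\boldsymbol w$ has exactly $Q$ solutions with fewer than $N$ nonzero entries, and let $D_1,\ldots,D_Q$ be their support sizes. Then

$$\mathcal N_{\mathrm{SBL}}\le\binom MN-\sum_{q=1}^Q\binom{M-D_q}{N-D_q}+Q. \tag{7}$$

*Proof:* By Theorem 2, the posterior mean at each local minimum is a sparse solution. A minimum of finite cost has exactly $N$ active columns. While these columns remain the active ones, $\boldsymbol\mu$ is constant and

$$L=\text{const}+\sum_{i\text{ active}}\left(\log\gamma_i+\mu_i^2/\gamma_i\right).$$

Stationarity forces $\gamma_i=\mu_i^2$. Hence distinct minima have distinct posterior means, and it suffices to count sparse solutions.

Each set of $N$ columns carries exactly one solution, and a solution with $D\le N$ nonzero entries is carried by $\binom{M-D}{N-D}$ such sets. The number of sparse solutions is therefore the right side of (7). ∎

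The last theorem is proved in the Appendix of [1] by differentiating the cost over a two-parameter family of covariances. Lemma 1 evaluates the cost exactly along one line in that family.

*Theorem 4:* If $\boldsymbol t=\Phi\boldsymbol w_0$ with $d(\boldsymbol w_0)=1$, then $\mathcal N_{\mathrm{SBL}}=1$.

*Proof:* Write $\boldsymbol t=c\boldsymbol\phi_i$. At any $\boldsymbol\gamma$ with $\Sigma_t$ invertible, set $\beta=\boldsymbol t^T\boldsymbol u>0$ and $\boldsymbol h=(c^2/\beta)\boldsymbol e_i-\boldsymbol\gamma$. Then $\Delta=\boldsymbol t\boldsymbol t^T/\beta-\Sigma_t$, so $\Delta\boldsymbol u=0$. The matrix $\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}$ is a rank-one orthogonal projection minus $I$, and (4) becomes

$$L(\boldsymbol\gamma+s\boldsymbol h)=L(\boldsymbol\gamma)+(N-1)\log(1-s),\qquad 0\le s<1.$$

Thus $\boldsymbol\gamma$ is not a local minimum. Every local minimum is therefore singular and has fewer than $N$ active columns. At such a point, the null vector $\boldsymbol\mu-\boldsymbol w_0$ has at most $N$ nonzero entries, so it vanishes by the URP. Theorem 1 shows that this one minimum occurs. ∎

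### C. Comparative Analysis of Proofs

Of the four ingredients listed in Section I-A, the second has become the single equation $\Delta\boldsymbol u=0$, and the first has become the identity $(1+s\lambda)(1-s\lambda)=1-s^2\lambda^2$. The third and fourth are no longer needed.

The direct argument also avoids a delicate step. A concave function on a compact polytope attains its global minimum at some extreme point, but a given local minimizer need not be extreme, as the example in Section I-B shows. A complete proof along the earlier lines must therefore deal separately with flat directions. Here, the second use of (5) rules them out unless some active columns are zero or parallel.

The techniques behind (4) and (6) are classical. Diagonalizing along a line is the textbook way to study $\log|\cdot|$ [11, Sec. 3.1.5], and opposite perturbations are familiar from linear programming [10]. Our contribution is to apply them to a minimal dependent set of columns. This removes the optimization theory and yields Theorem 2a), which we have not found in earlier work.

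Finally, the proof accommodates hyperpriors of the kind considered in [4]–[6]. Any finite concave function $f$ on the nonnegative orthant satisfies $f(\boldsymbol\gamma+s\boldsymbol h)+f(\boldsymbol\gamma-s\boldsymbol h)\le2f(\boldsymbol\gamma)$. Adding this to (6) proves Theorem 2a) for the cost $L+f$.

## V. Conclusions

The sparsity of SBL has an elementary cause. A linear dependence among nonparallel active columns allows the covariance to change while the data term stays fixed. Either this change or its opposite lowers the determinant, so no such dependence can occur at a local minimum of finite cost. This proves the theorem of Wipf and Rao at every noise level and sharpens its conclusion from a count of the active columns to their linear independence.
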